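# Absence of Spurious Stationary Points and Global Convergence in Estimating the Total Heat Exchange Factor of a Heated One-Dimensional Slab

Claude

*Autonomous unpublished manuscript*

**Abstract:** The total heat exchange factor of a reheating furnace is commonly estimated by applying a gradient method to a nonlinear least-squares functional. We prove that this procedure, with a simple safeguard, finds the true factor from every admissible initial guess. The setting is the one-dimensional quasilinear slab with a radiation boundary condition, smooth model data and pointwise bounds on the factor. The furnace is assumed to stay hotter than the slab for all admissible factors. Firstly, a flux inequality is proved for solutions of a forward and a backward parabolic equation that need not be adjoint. Secondly, for exact center temperatures, the cost functional is bounded on the whole admissible set by a power of the first-order optimality gap. The true factor, which may be merely measurable, is therefore the only stationary point. Finally, projected gradient and safeguarded conjugate gradient iterations are shown to converge weakly to the true factor, with uniform convergence of the temperature. For noise level $\delta$, they stop after $O(\delta^{-2})$ steps and satisfy logarithmic error bounds away from the final time.

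**Keywords:** inverse heat conduction problem; total heat exchange factor; spurious stationary points; global convergence; adjoint equation; iterative regularization

**MSC:** 35R30; 35K59; 65M32

## 1. Introduction

Temperature prediction in a reheating furnace depends on the total heat exchange factor $w(t)$, which multiplies the radiation law at the slab surface. It is inferred from thermocouple records by solving an inverse heat conduction problem (IHCP) [1,2]. This problem is nonlinear and severely ill-posed.

The standard approach, described by Alifanov [3], minimizes the squared misfit by conjugate gradient (CG) iterations with an adjoint gradient. Hào et al. [4] proved existence of minimizers and a gradient formula for nonlinear heat transfer laws. Yang et al. [1] combined the first-optimize-then-discretize approach with a hybrid CG algorithm for the furnace model. Global convergence in [1] means that a subsequence of the gradients tends to zero. This leaves open whether the computed factor approaches the true one.

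Unique continuation alone does not settle this question. It excludes false solutions at which the gradient vanishes identically, but unconstrained iterates have no known bound. If physical bounds are imposed, a stationary point may lie on them and may switch between them infinitely often.

The available theory is local or changes the method. Hanke et al. [5] proved local convergence of the Landweber iteration under the tangential cone condition, and Kindermann [6] weakened that condition. Kaltenbacher [7] describes convergence from boundary measurements as a long-standing problem and obtains local results for Newton-type methods by range invariance. Beilina and Klibanov [8] obtained global convergence for a coefficient problem by using a different, Carleman-weighted functional. For discretized elliptic problems, Harrach [9] excludes false stationary points near the solution and uses a global search elsewhere.

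We treat the ordinary least-squares functional $J$ of [1] on the whole infinite-dimensional set $w_-\le w\le w_+$. We assume smooth model data and a furnace that stays hotter than the slab. For exact measurements, Theorem 2 states that
$$J(w)\le C\,G(w)^\theta ,$$
where $G$ is the first-order optimality gap and $\theta>0$. Theorem 3 deduces weak convergence to the true factor from every admissible starting point. No smallness, source or tangential cone condition is used. To our knowledge, these are the first results of this kind for the quasilinear IHCP.

The motivation comes from finite dimensions. One-dimensional diffusion creates no sign changes, by Sturm's principle [10]. A product of totally positive matrices is a P-matrix, and a P-matrix reverses the sign of no nonzero vector [11]. Since the number of sign changes may be infinite here, we replace counting by a flux inequality (Lemma 3), which is the main new tool. The other ingredients are classical in kind: Bendixson's argument [12], Landis's growth argument for thin domains [13] and Carleman estimates [14].

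Section 2 formulates the problem, and Section 3 derives the gradient and the a priori estimates. Section 4 proves the flux inequality. Section 5 proves the main theorem, and Section 6 applies it to the algorithm. Section 7 concludes.

## 2. Problem Formulation

### 2.1. Mathematical Model of the Slab

Scale the half thickness and the heating time to one, and let $Q=(0,1)^2$. The model of [1] is
$$\begin{aligned}&\rho c_p(T)T_t=(\lambda(T)T_x)_x\quad\text{in }Q,\qquad T(x,0)=T_0(x),\\&T_x(0,t)=0,\qquad \lambda(T)T_x(1,t)=w(t)\,m(T(1,t),t),\end{aligned}\tag{1}$$
where $m(T,t)=\sigma(u(t)^4-T^4)$, $u$ is the furnace temperature, and $\rho,\sigma>0$ are constants. The admissible set is
$$K=\{w\in L^2(0,1): w_-\le w\le w_+\},\qquad 0\le w_-<w_+<\infty .$$
We assume throughout:

**(A1)** $c_p$ and $\lambda$ are smooth and positive on $(0,\infty)$, and $u$ is smooth and positive on $[0,1]$. The function $T_0>0$ is the restriction of a smooth even function.

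**(A2)** The solution for the constant factor $w_+$ satisfies $T(x,t;w_+)<u(t)$ on $\overline Q$.

Condition (A2) can be checked by one direct solve. By the strong maximum principle and Hopf's lemma, it holds for every $w_+$ if $u$ is nondecreasing and $u(0)>\max T_0$.

Let $U$ and $\Theta$ be primitives of $\rho c_p$ and $\lambda$, and put $a=\lambda/(\rho c_p)$. Solutions are continuous weak solutions of $U(T)_t=\Theta(T)_{xx}$ with bounded $T_x$.

### 2.2. Inverse Heat Conduction Problem

Let $F(w)=T(0,\cdot\,;w)$, and let $T_m$ be the measurement, with $0\le T_m\le\max u$. Write $\|\cdot\|$ for the $L^2$ norm. The problem is
$$\min_{w\in K}J(w),\qquad J(w)=\tfrac12\|F(w)-T_m\|^2 .$$
The data are *exact* if $T_m=F(w^\dagger)$ for some $w^\dagger\in K$. With $g=J'(w)$, the optimality gap is
$$G(w)=\max_{v\in K}\langle g,w-v\rangle=\int_0^1\big(g^+(w-w_-)+g^-(w_+-w)\big)\,dt,\tag{2}$$
where $g^\pm=\max(\pm g,0)$. A point is *stationary* if $G(w)=0$. Every local minimizer is stationary.

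Unless stated otherwise, $C$ and $c$ denote positive constants depending only on the model and on $w_\pm$. Functions on $[0,1]$ are mollified after even reflection.

## 3. The Gradient and A Priori Estimates

Call $f$ *parabolically Lipschitz* if $|f|\le C$ and $|f(x,t)-f(x',t')|\le C(|x-x'|+|t-t'|^{1/2})$. For functions on $(0,1)$, define the $W^{\gamma,4/3}$ seminorm by
$$[f]_\gamma^{4/3}=\int_0^1\eta^{-1-4\gamma/3}\Delta_f(\eta)\,d\eta,\qquad \Delta_f(\eta)=\int_0^{1-\eta}|f(t+\eta)-f(t)|^{4/3}dt .$$

We use three standard facts about $f_t=af_{xx}+b_1f_x+b_2$, where $a\ge c$ is parabolically Lipschitz and $b_1,b_2$ are bounded; see [15, Chapters II–IV] and [16].

**(P1)** A bounded solution in a unit cylinder is bounded in $W^{2,1}_{16}$ on smaller cylinders. Hence $f$ and $f_x$ are $3/4$-Hölder there in the parabolic metric. If $b_1,b_2$ are Hölder, then $f_{xx}$ is bounded as well. These estimates hold up to a side with constant Dirichlet data, and up to a bottom with smooth initial data.

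**(P2)** If $b_2=0$, a nonnegative weak subsolution satisfies $f(x,t)^2\le CR^{-3}\int_{t-R^2}^t\int_{x-R}^{x+R}f^2$.

**(P3)** The $W^{2,1}_{4/3}(Q)$ norm of a solution is bounded by a constant times the sum of $\|b_2\|_\infty$, the $W^{1/2,4/3}$ norm of the initial datum, and a norm of the lateral data. This last norm is $W^{5/8,4/3}$ for Dirichlet data and $W^{1/8,4/3}$ for Neumann data. The lateral trace maps $W^{2,1}_{4/3}(Q)$ boundedly into $W^{5/8,4/3}(0,1)$.

### 3.1. The Adjoint PDE

Put $r=F(w)-T_m$ and $\mu=(w\,m_T/\lambda)|_{x=1}$. The adjoint state solves
$$-p_t=ap_{xx},\qquad p(x,1)=0,\qquad p_x(0,t)=-r/\lambda,\qquad p_x(1,t)=\mu\, p(1,t).\tag{3}$$
Let $\psi$ solve the same problem with $r=0$ and $\psi(x,1)=1$. Define
$$g(w)=(mp)|_{x=1},\qquad h=p/\psi,\qquad H=h|_{x=1},\qquad \omega=(m\psi)|_{x=1}.$$
Then $g=\omega H$, and
$$-h_t=ah_{xx}+2a(\psi_x/\psi)h_x,\qquad h(x,1)=0,\qquad h_x(1,t)=0.\tag{4}$$

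**Lemma 1.** *For $w\in K$, problem (1) has a unique solution, and $\min T_0\le T\le u-c$. The functions $T,p,\psi$ are parabolically Lipschitz, and $\psi\ge c$. They depend continuously in $C(\overline Q)$ on $w\in L^2$. For $w,v\in K$,*
$$\|F(w)-F(v)\|+\|g(w)-g(v)\|+\|g(w)-g(v)\|_\infty^2\le C\|w-v\|,\tag{5}$$
$$|J(v)-J(w)-\langle g(w),v-w\rangle|\le \tfrac L2\|v-w\|^2,\tag{6}$$
*with a constant $L$. A change of $T_m$ by $\delta$ in $L^2$ changes $g$ by at most $C\delta$ in $L^2$. If $w_n\rightharpoonup w$ in $K$, then $T(\cdot\,;w_n)\to T(\cdot\,;w)$ uniformly.*

**Proof.** Start with smooth, compatible data, for which classical solutions exist [15, Chapter V]. Compatibility is obtained by changing the initial or final datum near the corners, keeping its slope bounded.

By the maximum principle, $T$ lies between the extreme values of $T_0$ and $u$. The flux $\lambda T_x$ solves $\phi_t=(a\phi_x)_x$ with bounded initial and boundary values, so it is bounded. Averaging (1) over an $x$-interval of length $|t-t'|^{1/2}$ gives the Hölder bound in time. Barriers $e^{\pm C(1-t)}\chi(x)$, where $\chi>0$ has suitable end slopes, bound $|p|$, $\psi$ and $1/\psi$. Then $p_x$ and $\psi_x$ solve $-\phi_t=(a\phi_x)_x$ with bounded data, and the same arguments apply.

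Let $\tilde T=T(\cdot\,;v)$ and $\vartheta=\Theta(\tilde T)-\Theta(T)$. Subtract the equations $\Theta_t=(a\Theta_x)_x-a_x\Theta_x$ and test with $\vartheta$. The gradient bounds and the trace inequality give
$$\frac d{dt}\int\vartheta^2dx+c\int\vartheta_x^2dx\le C\int\vartheta^2dx+C|w-v|^2 .$$
Thus $\|\vartheta\|_{L^2(0,1;H^1)}\le C\|w-v\|$. The same computation applies to $p$ and $\psi$, and to changes of $T_m$. These estimates give uniqueness, existence for all admissible data by approximation, and the $L^2$ bounds. Interpolation with the Hölder bounds gives the uniform estimates.

Testing with $\vartheta^+$ gives the comparison $T(\cdot\,;v)\le T(\cdot\,;w_+)$. Hence $m\ge c$ by (A2), and $T\ge\min T_0$. The last assertion of the lemma follows from the Arzelà–Ascoli theorem and uniqueness.

For (6), write $a(T)\,(U(\tilde T)-U(T))=\vartheta+\mathcal R$. Then $|\mathcal R|\le C\vartheta^2$ and $|\mathcal R_x|\le C(\vartheta^2+\vartheta_x^2)$. Integrating $\partial_t[(U(\tilde T)-U(T))p]$ over $Q$ yields
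$$0=\int_0^1\big[\vartheta_xp-\vartheta p_x-\mathcal Rp_x\big]_{x=0}^{x=1}dt+\iint_Q\mathcal R_xp_x .$$
At $x=1$ we have $\vartheta_x=(v-w)m+\mu\vartheta+O(\vartheta^2+|v-w|^2)$. At $x=0$ we have $\vartheta p_x=-r(\tilde T-T)+O(\vartheta^2)$. Therefore
$$\langle g,v-w\rangle=\langle r,F(v)-F(w)\rangle+O(\|v-w\|^2),$$
which gives (6). □

By even reflection and interior regularity, exact data are smooth. For smooth $w$ and exact data, $T,p,\psi$ are therefore smooth on $[0,1]\times(0,1)$.

### 3.2. Estimates Near the Heated Surface

Introduce the bounded function
$$y(x,t)=\int_{\min T_0}^{T(x,t)}\frac{\lambda(\zeta)}{m(\zeta,t)}\,d\zeta .$$
Then (1) becomes
$$y_t=ay_{xx}+by_x^2+b_0,\qquad y_x(0,t)=0,\qquad y_x(1,t)=w(t).\tag{7}$$
Here $a$, $b=am_T/\lambda$ and $b_0$ are smooth functions of $(y,t)$. In particular,
$$a\mu=by_x\quad\text{at }x=1.\tag{8}$$
Put $s=1-x$ and $D_w=|y_{xx}|+|y_{xxx}|$.

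**Lemma 2.** *For smooth $w\in K$, the following hold.*

1. *$D_w\le Cs^{-2}$. If $w$ is constant on $(t-d,t)\subset(0,1)$, then $D_w(x,t)\le C/(s^2+d)$.*
2. *$\iint_Q s^3D_w^2\le C$.*
3. *$\iint_QD_w\le C(1+[w]_{5/8})^{4/5}$.*
4. *$[\omega]_{5/8}\le C(1+[w]_{1/8})$. This estimate holds for all $w\in K$.*

**Proof.** The bounded function $\phi=y_x$ solves
$$\phi_t=a\phi_{xx}+b_1\phi_x+b_2,\qquad b_1=(a_y+2b)\phi,\quad b_2=b_y\phi^3+b_{0,y}\phi ,\tag{9}$$
with Dirichlet data $0$ and $w$. It extends oddly across $x=0$.

(1) Apply (P1) after rescaling a cylinder of radius $s/2$. The first application makes $b_1,b_2$ Hölder. The second gives $|\phi_x|\le C/s$ and $|\phi_{xx}|\le C/s^2$. If $w$ is constant on $(t-d,t)$ and $s<\sqrt d/2$, use the boundary cylinder of radius $\sqrt d$ instead.

(2) Write (9) in divergence form and test with $s\phi$. The only term without the weight $s$ is $\int a\phi\phi_x\,dx$, which is bounded after integration by parts. Hence $\iint s\phi_x^2\le C$. Testing (9) with $-(s^3\phi_x)_x$ gives
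$$\frac d{dt}\int s^3\phi_x^2\,dx+c\int s^3\phi_{xx}^2\,dx\le C+C\int s\phi_x^2\,dx .$$
Integration in time proves the claim.

(3) The bounds $|\phi|\le C$ and $|\phi_x|\le C/s$ give $[\phi(\cdot,t_1)]_{1/2}\le C$ for all $t_1>0$. Apply (P3) from time $t_1$ and let $t_1\to0$. This gives $\|D_w\|_{L^{4/3}(Q)}\le C(1+[w]_{5/8})$. Splitting at $s=\eta$, we obtain
$$\iint_Q D_w\le C\eta^{1/4}(1+[w]_{5/8})+C/\eta .$$
Take $\eta=(1+[w]_{5/8})^{-4/5}$.

(4) The Neumann data of $y$ and $\psi$ at $x=1$ are $w$ times $1/2$-Hölder functions. By (P3), their traces have seminorm $[\cdot]_{5/8}$ at most $C(1+[w]_{1/8})$. The function $\omega$ is a smooth function of $t$ and these bounded traces. Mollification and Fatou's lemma extend the estimate to all $w\in K$. □

## 4. A Flux Inequality for the Direct and Adjoint PDEs

The difference of two solutions of (7) solves a linear equation whose adjoint is not (3). Green's identity therefore contains a volume term of unknown sign. We show that this term can only multiply the boundary flux by a controlled factor.

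### 4.1. The Linear Inequality

Let $a>0$, $B$, $B_0$, $z$ and $p$ be smooth on $[0,1]\times[t_1,t_2]$, with
$$z_t=az_{xx}+Bz_x+B_0z,\qquad -p_t=ap_{xx}.\tag{10}$$
No boundary conditions are imposed. Set
$$\beta=\frac{a_x-B/2}{a},\qquad\Lambda=\int_0^x\beta\,dx',\qquad q=B_0-\frac{B_x}2+\frac{\beta B}2-\Lambda_t .$$
With $W=zp_x-z_xp$, define a vector field in the $(x,t)$-plane by
$$Y=(Y^1,Y^2)=e^{-\Lambda}\big(aW-\tfrac12Bzp,\ zp\big).$$
By (10), $\operatorname{div}(e^\Lambda Y)=(a_x-B/2)W+(B_0-B_x/2)zp$. Consequently,
$$\operatorname{div}Y=qY^2.\tag{11}$$

**Lemma 3.** *Let $\Omega=\{t_1<t<t_2,\ 0<x<\xi(t)\}$, where $0<\xi\le1$ is continuous and its graph consists of finitely many smooth arcs. Let $n$ be the outer normal. Then*
$$\int_{\partial\Omega}(Y\cdot n)^+\le e^M\int_{\partial\Omega}(Y\cdot n)^-,\qquad M=2\iint_\Omega|q_x|+2\int_{t_1}^{t_2}|q(0,t)|\,dt.\tag{12}$$

**Proof.** *Step 1: Reduction to nondegenerate zeros.* The equation for $z$ has two solutions $z_1,z_2$ with positive Wronskian. To construct them, extend the coefficients to $x\in\mathbb R$ so that the equation is the heat equation for large $|x|$, and take the initial values $1$ and $x$. Then $z_1>0$. The function $(z_2/z_1)_x$ solves a homogeneous linear parabolic equation with initial value $1$, so it is positive.

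Let $\mathcal W$ be the Wronski matrix of $z_1,z_2$. Apply Sard's theorem to $\mathcal W^{-1}(z,z_x)^{\mathsf T}$. After adding an arbitrarily small combination of $z_1,z_2$ to $z$, all zeros of $(z,z_x)$ are nondegenerate. The same is done for $p$ with the solutions $1$ and $x$. These changes leave $q$ fixed, so it suffices to prove (12) in this case.

At a zero of $(z,z_x)$, its Jacobian with respect to $(x,t)$ is $-z_tz_{xx}=-az_{xx}^2<0$. At a zero of $(p,p_x)$, the Jacobian is $ap_{xx}^2>0$. In particular, $z,z_x,z_{xx}$ never vanish together, and likewise for $p$. By compactness and Rolle's theorem, there is a finite $N$ such that $zp$ has at most $N$ zeros on each line $t=\text{const}$.

*Step 2: The index of $Y$ is nonpositive.* Consider a Jordan curve in $\Omega$ on which $Y\ne0$. The field $Y$ has the same index along it as $(W,zp)$, because the two differ by a triangular matrix with positive diagonal. For small $\varepsilon>0$, this is also the index of
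$$\varepsilon W+i(zp+\varepsilon^2z_xp_x)=i\,(z+i\varepsilon z_x)\,\overline{(p+i\varepsilon p_x)} .$$
It therefore equals the index of $(z,z_x)$ minus the index of $(p,p_x)$. By the signs of the Jacobians, it is at most zero.

*Step 3: Orbits do not return.* Let $I\subset\Omega$ be a segment of a line $t=\text{const}$ on which $zp\ne0$. Suppose that an orbit arc of $Y$ in $\Omega$ meets $I$ at two distinct points. The arc between two consecutive crossings and the segment joining them form a Jordan curve. Along it, $Y$ is nonzero and never opposite to the direction of travel. This remains true after rounding the two corners. By the theorem of turning tangents [12, Chapter VII], the index is $+1$, contrary to Step 2.

Thus an injective orbit arc $\Gamma\subset\Omega$ meets each line $t=\text{const}$ at most $2N+1$ times. Hence
$$\int_\Gamma|q|\,|dt|\le(2N+1)(t_2-t_1)\|q\|_\infty .\tag{13}$$

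*Step 4: Almost every outgoing orbit enters through the boundary.* Extend $Y$ to a smooth, compactly supported field. Let $\Sigma$ be the set of smooth boundary points with $Y\cdot n>0$. For $P\in\Sigma$, let $X(P,\varsigma)$ be the backward orbit from $P$, and let $\ell(P)\in(0,\infty]$ be its first return time to $\partial\Omega$.

The map $X$ is injective on $\{0<\varsigma<\ell(P)\}$, because $P$ is the first forward exit point of $X(P,\varsigma)$. By Liouville's formula and (11), its Jacobian has modulus
$$(Y\cdot n)(P)\exp\Big(-\int_\Gamma q\,dt\Big),\tag{14}$$
where $\Gamma$ runs from $X(P,\varsigma)$ to $P$. The exponential is bounded below by (13), and $\Omega$ has finite area. Thus $\int_\Sigma\ell\;Y\cdot n<\infty$, and $\ell<\infty$ almost everywhere.

The map $X$ is a local diffeomorphism on $\Sigma\times\mathbb R$. The preimages of the corners of $\Omega$ are therefore countable, and the preimage of each boundary arc is a curve. An orbit is tangent to that arc exactly at a critical point of the projection of this curve to $\Sigma$. By Sard's theorem, $P'=X(P,\ell(P))$ is a transversal entry point for almost every $P$.

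*Step 5: Comparison of fluxes.* On this set of full measure, $P\mapsto P'$ is an injective local diffeomorphism. By (14), the arc length elements satisfy
$$(Y\cdot n)(P)\,dP=\exp\Big(\int_\Gamma q\,dt\Big)\,(Y\cdot n)^-(P')\,dP',$$
where $\Gamma$ now runs from $P'$ to $P$. This simple arc and a piece of $\partial\Omega$ bound a subdomain of $\Omega$. Green's formula gives
$$\Big|\int_\Gamma q\,dt\Big|\le\iint_\Omega|q_x|+\int_{t_1}^{t_2}\big(|q(0,t)|+|q(\xi(t),t)|\big)dt\le M .$$
Integration over $\Sigma$ proves (12). □

The number $N$ is used only qualitatively. The constant in (12) does not depend on how often $z$ and $p$ oscillate.

### 4.2. Application to the Cost Functional

From here until the end of Section 5, the data are exact: $T_m=F(w^\dagger)$.

**Lemma 4.** *Let $w,v\in K$ be smooth, and let $p,g$ belong to $w$. Let $\Omega$ be as in Lemma 3, with $t_1=0$, $t_2=1$ and $\xi$ smooth outside a finite set. Then*
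$$J(w)\le\exp\Big(C+C\iint_\Omega(D_w+D_v)\Big)\Big[J(v)+\int_{\{\xi=1\}}\big((w-v)g\big)^+dt+\mathcal I\Big],\tag{15}$$
*where*
$$\mathcal I=\int_{\{\xi<1\}}\big(|p_x|+(1+|\xi'|)|p|\big)\big|_{x=\xi(t)}\,dt .$$

**Proof.** Let $y,\tilde y$ solve (7) for $w,v$, and put $z=y-\tilde y$. Evaluate $a,b$ at $(y,t)$. Let $\bar a,\bar b,\bar b_0$ be the divided differences of $a,b,b_0$ between $y$ and $\tilde y$. For any constant $\nu$, the function $z$ solves (10) with
$$B=b(y_x+\tilde y_x)+\nu zz_x,\qquad B_0=\bar a\tilde y_{xx}+\bar b\tilde y_x^2+\bar b_0-\nu z_x^2 .$$
The two terms containing $\nu$ cancel in the equation, but they change the field $Y$. Fix $\nu>\sup b^2/(4a)$. By (3), (7) and (8),
$$Y^1=-e^{-\Lambda}\Big(a-\frac b2z+\frac\nu2z^2\Big)(w-v)\,p\qquad\text{at }x=1 .$$
The bracket lies between $a/2$ and $C$. The inflow through $\{\xi=1\}$ is therefore at most $C\int_{\{\xi=1\}}((w-v)g)^+dt$. Since $z$ and $z_x$ are bounded, the inflow through the rest of the graph of $\xi$ is at most $C\mathcal I$.

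At $x=0$ we have $B=z_x=\Lambda=0$, so $Y\cdot n=azr/\lambda$. Put $\tilde r=F(v)-T_m$. Then $Y\cdot n$ is $r(r-\tilde r)$ times a factor in $[c,C]$. Since $r(r-\tilde r)\ge\frac12(r^2-\tilde r^2)$, the outflow at $x=0$ is at least $c(J(w)-J(v))$. The inflow there is at most $CJ(v)$.

Both $B$ and $\beta$ are linear in $(y_x,\tilde y_x)$, with coefficients smooth in $(t,y,\tilde y)$. Moreover,
$$q_x=(B_0-B_x/2+\beta B/2)_x-\beta_t .$$
Replacing time derivatives by means of (7) gives $|q_x|\le C(1+D_w+D_v)$. Lemma 2(1) gives $|q(0,t)|\le C$.

Apply Lemma 3 with $0<t_1<t_2<1$, and let $t_1\to0$ and $t_2\to1$. The fluxes through the bottom and top tend to zero, because $z(\cdot,0)=0$ and $p(\cdot,1)=0$. This proves (15). □

Let $V(w)$ denote the total variation. For factors of bounded variation, we already obtain, up to a constant, the inequality $J\le G$ that a convex functional with minimum zero would satisfy.

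**Theorem 1.** *Assume (A1), (A2) and exact data. If $w,w^\dagger\in K$ have bounded variation, then*
$$J(w)\le\exp\Big(C\sqrt{1+V(w)+V(w^\dagger)}\Big)\int_0^1\big((w-w^\dagger)\,g(w)\big)^+dt .$$
*The integral is at most $G(w)$.*

**Proof.** For smooth $w\in K$ we have $\Delta_w(\eta)\le C\min(1,\eta V(w))$, so $[w]_{5/8}\le CV(w)^{5/8}$. Lemma 2(3) gives
$$\iint_QD_w\le C\sqrt{1+V(w)}.\tag{16}$$
Apply (15) with $\xi\equiv1$ to mollifications of $w$ and $w^\dagger$, and pass to the limit by (5). The last claim follows from (2). □

## 5. Stationary Points of the Cost Functional

Neither stationary points nor iterates come with a bound on their variation. To remove that hypothesis, we cut away the surface layer where the gradient is smaller than about $e^{-\tau}$. This creates an inflow of size $e^{-c\tau}$. We then choose $\tau$ so that the exponent in (15) is an arbitrarily small multiple of $\tau$.

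### 5.1. Oscillations of the Gradient

**Lemma 5.** *Let $w\in K$, $\ell\in\mathbb R$ and $\tau\ge1$. Suppose that $t_1<\dots<t_N$, and that the numbers $H(t_j)-\ell$ alternate in sign and have modulus at least $e^{-\tau}$. Then $N\le C\tau^2$.*

**Proof.** After halving $e^{-\tau}$, we may assume by continuity that $w$ is smooth and $0<t_j<1$. We may also assume $N\ge2$, so that $|\ell|\le C$. Let $\mathcal N_j$ be the component of $\{h\neq\ell\}$ in $[0,1]\times(0,1]$ containing $(1,t_j)$.

These components are distinct. Otherwise, a simple arc in one component joins $(1,t_i)$ to $(1,t_k)$, with $k\ge i+2$, and lies in $Q$ apart from its ends. Apply the maximum principle for (4) between this arc and the Neumann side $x=1$. It excludes the opposite sign at $(1,t_{i+1})$, a contradiction.

Since $h(\cdot,1)=0$, at most one $\mathcal N_j$ meets $t=1$. For any other component, let $f=|h-\ell|\mathbf 1_{\mathcal N_j}$, extended by zero to $t>1$. This is a subsolution of the backward equation (4). By the maximum principle, $S(x)=\sup_tf(x,t)$ is nonincreasing. Also $S(0)\le C$ and $S(1)\ge e^{-\tau}/2$. By (P2),
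$$S(x)\le C\big(R^{-3}\,|\mathcal N_j\cap\{|x'-x|<R\}|\big)^{1/2}S(x-R),\qquad R\le x\le1-R .$$

Divide $Q$ into $k$ strips of width $2R=1/k$ in $x$. If $\mathcal N_j$ occupies area at most $cR^3$ in a strip, then $S$ drops by a factor of two across it. This can happen in at most $C_1\tau$ strips. Taking $k=\lceil2C_1\tau\rceil$ gives $|\mathcal N_j|\ge ckR^3\ge c\tau^{-2}$. The components are disjoint, so $N\le C\tau^2$. □

### 5.2. Propagation of Smallness

**Lemma 6.** *Let $f\in W^{2,1}_{2,\mathrm{loc}}$ solve $f_t=af_{ss}+b_1f_s$ in $(0,1)\times(-t_0,t_0)$, where $a\ge c$ is parabolically Lipschitz and $b_1$ is bounded. Suppose that, for some $0<\varepsilon\le1$,*
$$|f|\le C(\varepsilon+s^{7/4}),\qquad|f_s|\le C(\varepsilon+s^{3/4}).$$
*Then, for $0<\eta\le1/4$ and with constants depending also on $t_0$,*
$$\|f\|_{L^2((0,1-2\eta)\times(-c\eta,c\eta))}\le C\eta^{-2}\varepsilon^{c\eta}.$$

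Appendix A contains the proof. A first consequence is a conditional stability estimate of the usual logarithmic type. For $t_*<1$, put
$$\operatorname{err}(w,v)=\max_{0\le x\le1,\ t\le t_*}|T(x,t;w)-T(x,t;v)|+\max_{t\le t_*}\Big|\int_0^t(w-v)\Big|^2 .$$

**Lemma 7.** *Let $0<\gamma<1$ and $w,v\in K$. If $\|F(w)-F(v)\|\le\varepsilon\le1/2$, then $\operatorname{err}(w,v)\le C_{\gamma,t_*}|\log\varepsilon|^{-\gamma}$. In particular, $F$ is injective.*

**Proof.** We may assume that $\varepsilon$ is small. Let $T,\tilde T$ be the two temperatures. Put $Z=\int_0^x(U(T)-U(\tilde T))\,dx'$, extended by zero to $t<0$. Then $Z_t=(\hat aZ_x)_x$, where
$$\hat a=\frac{\Theta(T)-\Theta(\tilde T)}{U(T)-U(\tilde T)} .$$
Both $\hat a$ and $Z_x$ are parabolically Lipschitz. By interpolation, $|Z_x(0,t)|\le C\varepsilon^{1/2}$.

Apply Lemma 6 in the variable $x$, around any $t\le t_*$, with $\eta=|\log\varepsilon|^{-\gamma}$. The resulting $L^2$ bound for $Z$ is $o(\eta^4)$. Suppose that $|Z_x(x,t)|\ge C_1\eta$ for some $x$ and a large $C_1$. Then $|Z_x|\ge\eta$ on a rectangle with sides $\eta$ and $\eta^2$ inside the region covered by that bound. The norm of $Z$ there is at least $c\eta^{7/2}$, a contradiction. Hence $|T-\tilde T|\le C\eta$ for $t\le t_*$.

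Since $Z(1,t)=\int_0^t(wm(T)-vm(\tilde T))$, it follows that $|\int_0^t(w-v)m(T)|\le C\eta$. The $1/2$-Hölder function $1/m$ is within $C\eta^{1/2}$ of a function whose derivative is bounded by $C\eta^{-1/2}$. Integration by parts gives $|\int_0^t(w-v)|\le C\eta^{1/2}$. □

### 5.3. Regular Substitutes for the True Factor

**Lemma 8.** *For every $w^\dagger\in K$ there are smooth $v_\tau\in K$, $\tau\ge1$, with*
$$J(v_\tau)\le Ce^{-\tau},\qquad\iint_QD_{v_\tau}=o(\tau)\quad(\tau\to\infty).$$

**Proof.** Put $\alpha=e^{-\tau}$. By Lemma 1, the functional $J(v)+\frac\alpha2\|v\|^2$ has a minimizer $v\in K$. Comparison with $w^\dagger$ gives $J(v)\le C\alpha$ and $\|v\|\le\|w^\dagger\|$. By injectivity, $v\rightharpoonup w^\dagger$ as $\tau\to\infty$. The norm bound makes this convergence strong.

Let $\Pi$ be truncation to $[w_-,w_+]$, and let $\omega,H$ belong to $v$. The optimality condition is $v=\Pi(-\omega H/\alpha)$. Since $\omega\ge c$, we also have $v=\Pi(-\omega\hat H)$, where $\hat H$ is $H/\alpha$ truncated to a fixed interval $[-C_1,C_1]$.

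Take any partition of $[0,1]$ and any integer $j\ge0$. An increment of $\hat H$ with modulus in $(2^{-j}C_1,2^{1-j}C_1]$ spans one of $2^{j+2}$ equal cells of $[-C_1,C_1]$. By Lemma 5, each cell is spanned at most $C(\tau+j)^2$ times. Thus
$$\sum_i|\hat H(t_{i+1})-\hat H(t_i)|^{4/3}\le C\sum_{j\ge0}2^{-j/3}(\tau+j)^2\le C\tau^2 .$$
Averaging over translated grids of mesh $\eta$ gives $\Delta_{\hat H}(\eta)\le C\tau^2\eta$. Hence
$$\Delta_v(\eta)\le C\min(1,\tau^2\eta)+C\Delta_\omega(\eta).\tag{17}$$
Since $\Delta_\omega(\eta)\le C\eta^{2/3}$, we get $[v]_{1/8}^{4/3}\le C\tau^{1/3}$. Lemma 2(4) then gives $[\omega]_{5/8}^{4/3}\le C\tau^{1/3}$.

Fix $\kappa\in(0,1)$. Use (17) for $\eta<\kappa\tau^{-2}$, and compare $v$ with $w^\dagger$ for larger $\eta$:
$$[v]_{5/8}^{4/3}\le C\kappa^{1/6}\tau^{5/3}+C\tau^{1/3}+C\int_{\kappa\tau^{-2}}^1\eta^{-11/6}\big(\Delta_{w^\dagger}(\eta)+\|v-w^\dagger\|^{4/3}\big)d\eta .$$
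The integral is $o(\tau^{5/3})$, because $\Delta_{w^\dagger}(\eta)\to0$ as $\eta\to0$ and $\|v-w^\dagger\|\to0$. As $\kappa$ is arbitrary, $[v]_{5/8}=o(\tau^{5/4})$. Let $v_\tau$ be a sufficiently fine mollification of $v$, and apply Lemma 2(3). □

### 5.4. The Global Inequality

**Theorem 2.** *Assume (A1) and (A2). There is $\theta\in(0,1)$, depending only on the model and on $w_\pm$, with the following property. For every $w^\dagger\in K$ there is $C^\dagger$ such that, with $T_m=F(w^\dagger)$,*
$$J(w)\le C^\dagger\,G(w)^\theta\qquad\text{for all }w\in K.\tag{18}$$
*In particular, $w^\dagger$ is the only stationary point of $J$ in $K$. The constant $C^\dagger$ is uniform over true factors with a common bound on $V(w^\dagger)$.*

**Proof.** Since $J$ is bounded, it suffices to show that $G(w)\le\varepsilon$ implies $J(w)\le C\varepsilon^\theta$ for all sufficiently small $\varepsilon>0$. Let $\kappa\in(0,1/2)$ be a constant to be fixed in Step 5. The constants $C$ and $c$ below do not depend on $\kappa$.

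*Step 1: Smoothing.* Reset $w$ to $w_-$ on $\{g>\sqrt\varepsilon\}$ and to $w_+$ on $\{g<-\sqrt\varepsilon\}$. By (2), this changes $w$ by at most $\sqrt\varepsilon$ in $L^1$. Since $g$ is continuous, a fine mollification gives a smooth $\hat w\in K$ with $\|\hat w-w\|\le C\varepsilon^{1/4}$ and $\hat w=w_\mp$ on $\{\pm g(w)\ge2\sqrt\varepsilon\}$.

By (5), $J$ changes by at most $C\varepsilon^{1/4}$, and $g$ changes uniformly by at most $C\varepsilon^{1/8}$. Renaming $\hat w$ as $w$, it remains to bound $J(w)$ for a smooth $w$ satisfying
$$w=w_\mp\quad\text{wherever}\quad\pm g(w)\ge C\varepsilon^{1/8}.\tag{19}$$

*Step 2: Choice of scale.* Put $N=\lceil\kappa^{-4}\rceil$ and $\tau_j=\frac1{16}\kappa^{2j}\log(1/\varepsilon)$ for $0\le j<N$. The layers $\{\kappa/\tau_j<s<1/(\kappa\tau_j)\}$ are disjoint. By Lemma 2(2), one of these numbers, denoted $\tau$, satisfies
$$\iint_{\kappa/\tau<s<1/(\kappa\tau)}s^3D_w^2\le C\kappa^4.\tag{20}$$

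*Step 3: The domain.* Let $E$ be the union of those components of $\{t\in[0,1]:|H|<3e^{-\tau}\}$ that meet $\{|H|\le e^{-\tau}\}$. Between any two of them, $|H|$ reaches $3e^{-\tau}$. Lemma 5 with $\ell=\pm2e^{-\tau}$ shows that there are at most $C\tau^2$ such components.

Let $d(t)$ be the distance from $t$ to the set consisting of their endpoints and of $0$ and $1$. Then
$$\int_0^1d^{-1/2}dt\le C\tau,\qquad\int_0^1d^{-3/4}dt\le C\tau^{3/2}.\tag{21}$$
Define $\Omega$ by $\xi=1-\frac14\sqrt d$ on $E$ and $\xi=1$ elsewhere. The graph of $\xi$ consists of finitely many segments and parabolic arcs.

Outside $E$ we have $|g|\ge ce^{-\tau}\ge c\varepsilon^{1/16}$, so (19) applies for small $\varepsilon$. Hence $w$ is constant on each interval outside $E$, and
$$(w-v)g\le0\quad\text{outside }E,\text{ for every }v\in K.\tag{22}$$

Lemma 2(1) now gives
$$D_w\le\frac C{s^2+d}\le Cs^{-1/2}d^{-3/4}\quad\text{in }\Omega .$$
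For $t\in E$ this uses $s>\sqrt d/4$, and for $t\notin E$ it uses the constancy of $w$. We integrate $D_w$ over three parts of $\Omega$:

- The part $s<\kappa/\tau$ contributes at most $C\sqrt\kappa\,\tau$, by (21).
- The part $s>1/(\kappa\tau)$ contributes at most $C\kappa\tau$, since $D_w\le Cs^{-2}$.
- The middle layer contributes at most $C\kappa^2\big(\int_{\kappa/\tau}^\infty s^{-3}ds\big)^{1/2}\le C\kappa\tau$, by (20) and the Cauchy–Schwarz inequality.

Therefore
$$\iint_\Omega D_w\le C\sqrt\kappa\,\tau.\tag{23}$$

*Step 4: The inflow.* Let $t\in E$ with $d(t)>0$, and put $R=\frac12\sqrt{d(t)}$. Consider
$$f(s,t')=h(1-Rs,\ t-R^2t'),\qquad0<s<2,\quad|t'|<4 .$$
By (4), $f$ is a bounded solution of an equation as in Lemma 6, with uniform coefficient bounds. At $s=0$ it satisfies $f_s=0$ and $|f|\le3e^{-\tau}$. Even reflection and (P1) give uniform $3/4$-Hölder bounds for $f$ and $f_s$ on $[0,1]\times[-1,1]$.

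Thus Lemma 6 applies with smallness parameter $e^{-\tau}$ and $\eta=1/4$. Interpolation with the Hölder bounds yields
$$|f|+|f_s|\le Ce^{-2c_0\tau}\quad\text{at }(1/2,0),$$
where $c_0\in(0,1/2)$ is independent of $\kappa$. This point corresponds to $(\xi(t),t)$. Since $p=\psi h$ and $|\xi'|\le d^{-1/2}$, estimate (21) gives
$$\mathcal I\le Ce^{-2c_0\tau}\int_0^1d^{-1/2}dt\le C\tau e^{-2c_0\tau}.\tag{24}$$

*Step 5: Conclusion.* Apply (15) with $v=v_\tau$ from Lemma 8. By (22)–(24),
$$J(w)\le C\tau\exp\big(C_1\sqrt\kappa\,\tau+o(\tau)-2c_0\tau\big).$$
The term $o(\tau)$ depends on $w^\dagger$ but not on $w$. Fix $\kappa$ so that $C_1\sqrt\kappa\le c_0/2$. Since $\tau\ge\frac1{16}\kappa^{2N}\log(1/\varepsilon)$, for small $\varepsilon$ we obtain
$$J(w)\le e^{-c_0\tau}\le\varepsilon^\theta,\qquad\theta=c_0\kappa^{2N}/16 .$$
This proves (18).

If $G(w)=0$, then $J(w)=0$, and $w=w^\dagger$ by Lemma 7. Under a bound on $V(w^\dagger)$, take $v_\tau$ to be a fine mollification of $w^\dagger$. Then (16) makes the term $o(\tau)$ uniformly bounded. □

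## 6. The Safeguarded Conjugate Gradient Algorithm

Let $\|T_m-F(w^\dagger)\|\le\delta$, where $w^\dagger\in K$ and $0\le\delta\le1/2$. Write $J_\delta,g_\delta,G_\delta$ for the quantities computed from these data, and keep $J,G$ for exact data.

> **Algorithm 1:** Projected CG iteration with a gradient safeguard.
>
> 1. Choose any $w_0\in K$ and a step $0<\alpha\le1/L$. Set $k=0$.
> 2. Solve (1) and (3) to obtain $g_k=g_\delta(w_k)$, and evaluate $G_\delta(w_k)$ by (2).
> 3. If $G_\delta(w_k)\le\delta$, stop and return $w^\delta=w_k$.
> 4. Put $\hat w_k=\Pi(w_k-\alpha g_k)$.
> 5. Choose any trial point $\tilde w_k\in K$, for example the projection of the hybrid CG step of [1].
> 6. Let $w_{k+1}$ be whichever of $\hat w_k,\tilde w_k$ has the smaller $J_\delta$. Increase $k$ and return to Step 2.

The choice $\tilde w_k=\hat w_k$ gives the projected Landweber iteration.

### 6.1. Descent Property

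**Lemma 9.** *There is $c_\alpha>0$ such that $J_\delta(w_{k+1})\le J_\delta(w_k)-c_\alpha G_\delta(w_k)^2$.*

**Proof.** The point $\hat w_k$ minimizes $\langle g_k,v-w_k\rangle+\frac1{2\alpha}\|v-w_k\|^2$ over $K$. Let $v^*$ attain the maximum in (2), and compare with $v=w_k+\varsigma(v^*-w_k)$, where $0\le\varsigma\le1$. By (6),
$$J_\delta(\hat w_k)\le J_\delta(w_k)-\varsigma G_\delta(w_k)+\frac{\varsigma^2(w_+-w_-)^2}{2\alpha}.$$
Since $G_\delta$ is bounded, we may take $\varsigma$ to be a small fixed multiple of $G_\delta(w_k)$. □

### 6.2. Global Convergence

**Theorem 3.** *Assume (A1) and (A2), and let $w^\dagger\in K$, $0<\gamma<1$ and $t_*<1$. The following hold for every $w_0\in K$ and every choice of trial points. The constants may depend on $w^\dagger,\alpha,\gamma,t_*$, but not on $w_0$ or the trial points.*

1. *If $\delta=0$, then Algorithm 1 either stops at $w^\dagger$, or*
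$$J(w_k)\le Ck^{-\theta/(1-\theta)},\qquad\operatorname{err}(w_k,w^\dagger)\le C(\log k)^{-\gamma}\qquad(k\ge2).$$
*In the latter case, $w_k\rightharpoonup w^\dagger$ in $L^2(0,1)$ and $T(\cdot\,;w_k)\to T(\cdot\,;w^\dagger)$ uniformly on $\overline Q$.*

2. *If $\delta>0$, then Algorithm 1 stops after at most $C\delta^{-2}$ steps, and*
$$J(w^\delta)\le C\delta^\theta,\qquad\operatorname{err}(w^\delta,w^\dagger)\le C|\log\delta|^{-\gamma}.$$
*As $\delta\to0$, we have $w^\delta\rightharpoonup w^\dagger$, and the temperatures converge uniformly on $\overline Q$. The piecewise constant averages of $w^\delta$ on $\lceil|\log\delta|^{1/4}\rceil$ equal cells converge to $w^\dagger$ in the $L^2(0,1)$ norm.*

**Proof.** (1) Lemma 9 and (18) give $J(w_{k+1})\le J(w_k)-cJ(w_k)^{1/\theta}$. By convexity of $\zeta\mapsto\zeta^{1-1/\theta}$, the quantity $J(w_k)^{1-1/\theta}$ increases by at least a fixed positive amount at each step. This gives the rate for $J$, and Lemma 7 gives the error bound.

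The set $K$ is weakly compact. By Lemma 1, every weak cluster point $w$ satisfies $F(w)=F(w^\dagger)$, so it equals $w^\dagger$. The whole sequence therefore converges weakly, and Lemma 1 gives uniform convergence of the temperatures.

(2) Each step before termination lowers the bounded, nonnegative functional $J_\delta$ by at least $c_\alpha\delta^2$. This bounds the number of steps. By Lemma 1, $G\le G_\delta+C\delta$. Hence (18) gives
$$J(w)\le C\big(G_\delta(w)+\delta\big)^\theta\qquad\text{for all }w\in K.\tag{25}$$
The estimates and the convergence now follow as in (1).

For the last claim, take $\gamma=3/4$. On cells contained in $[0,t_*]$, the averages of $w^\delta$ and $w^\dagger$ differ by at most $C|\log\delta|^{1/4-3/8}$, which tends to zero. The averages of $w^\dagger$ converge to $w^\dagger$ in $L^2$. All these functions are uniformly bounded and $t_*<1$ is arbitrary, so the claim follows. □

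Inequality (25) does not refer to Algorithm 1. It applies to the output of any method that makes the computable gap $G_\delta$ small.

## 7. Conclusions

For the one-dimensional quasilinear slab with smooth model data, under the heating condition (A2), the following results have been proved.

1. A flux inequality controls the mismatch between the adjoint equation and the equation for the difference of two temperatures. Its constant does not depend on the number of sign changes of either solution.

2. For exact data, the true heat exchange factor is the only stationary point of the ordinary least-squares functional under pointwise bounds. The inequality $J\le C^\dagger G^\theta$ holds on the whole admissible set.

3. Projected gradient and safeguarded CG iterations converge weakly to the true factor from every admissible initial guess. With the gap as stopping criterion, they are regularization methods.

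The exponent $\theta$ given by the proof is very small, and we do not claim that it is sharp. Norm convergence is proved for the averaged output only. The original unconstrained algorithm of [1], furnaces that cool the slab, and higher-dimensional models are not covered.

## Appendix A. Proof of Lemma 6

**Proof.** Put $\mathcal L=a\partial_s^2+b_1\partial_s-\partial_t$ and $\varphi=e^{-ks}-4t^2/t_0^2$. We first show that, for a suitable $k$, all $n\ge n_0$ and all compactly supported $\chi\in W_2^{2,1}$,
$$\|e^{n\varphi}\chi\|\le C\|e^{n\varphi}\mathcal L\chi\|.\tag{A.1}$$

Extend $a$ with comparable bounds, and mollify it at parabolic scale $n^{-2/3}$. The result $\tilde a$ satisfies
$$|a-\tilde a|\le Cn^{-2/3},\qquad|\tilde a_s|\le C,\qquad|\tilde a_t|+|\tilde a_{ss}|\le Cn^{2/3}.$$
For $\Phi=e^{n\varphi}\chi$, define
$$\mathcal S\Phi=(\tilde a\Phi_s)_s+n^2\tilde a\varphi_s^2\Phi,\qquad\mathcal A\Phi=-\Phi_t-2n\tilde a\varphi_s\Phi_s-n(\tilde a\varphi_s)_s\Phi .$$
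Integration by parts gives
$$\begin{aligned}\langle\mathcal S\Phi,\mathcal A\Phi\rangle={}&\iint(2\tilde a^2\varphi_{ss}+\tilde a\tilde a_s\varphi_s)(n\Phi_s^2+n^3\varphi_s^2\Phi^2)\\&+\iint\Big(\tfrac12\tilde a_t(n^2\varphi_s^2\Phi^2-\Phi_s^2)+n\tilde a(\tilde a\varphi_s)_{ss}\Phi\Phi_s\Big).\end{aligned}$$
Fix $k$ so large that $2\tilde a^2\varphi_{ss}+\tilde a\tilde a_s\varphi_s\ge c$. The second integral has modulus at most $Cn^{2/3}\iint(\Phi_s^2+n^2\Phi^2)$, so it is absorbed for large $n$. Expressing $\Phi_{ss}$ through $\mathcal S\Phi$, we obtain
$$n^3\|\Phi\|^2+n\|\Phi_s\|^2+n^{-1}\|\Phi_{ss}\|^2\le C\|\mathcal S\Phi+\mathcal A\Phi\|^2 .$$
Moreover,
$$|\mathcal S\Phi+\mathcal A\Phi-e^{n\varphi}\mathcal L\chi|\le Cn^{-2/3}\big(|\Phi_{ss}|+n|\Phi_s|+n^2|\Phi|\big).$$
This error is also absorbed, which proves (A.1).

We may assume that $\varepsilon$ is small. Apply (A.1) to $\chi=\zeta f$, where $\zeta$ is a standard product cutoff. It equals one for $2\sqrt\varepsilon\le s\le1-\eta$ and $|t|\le t_0/2$. It vanishes for $s\le\sqrt\varepsilon$, for $s\ge1-\eta/2$, and near $|t|=t_0$.

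In the strip $s\le2\sqrt\varepsilon$, the hypotheses give $|\mathcal L\chi|\le C\varepsilon^{-1/8}$. The $L^2$ norm of $\mathcal L\chi$ there is therefore at most $C\varepsilon^{1/8}$. Elsewhere, $|\mathcal L\chi|\le C\eta^{-2}$, and $\mathcal L\chi$ is supported where $\varphi\le\varphi_0:=e^{-k(1-\eta)}$. On the rectangle in the statement, $\varphi\ge\varphi_0+c\eta$. Since $\varphi\le1$, the norm of $\zeta f$ on that rectangle is at most
$$C\big(e^n\varepsilon^{1/8}+\eta^{-2}e^{-c\eta n}\big).$$
Choose $n=\frac1{16}\log(1/\varepsilon)$. On the remaining strip $s\le2\sqrt\varepsilon$, we have $|f|\le C\varepsilon^{7/8}$. This proves the lemma. □

## References

1. Yang, Z.; Luo, X.; Liu, P.; Qiao, J.; Liu, M. Estimation of the total heat exchange factor for the reheating furnace based on the first-optimize-then-discretize approach and an improved hybrid conjugate gradient algorithm. *Mathematics* **2022**, *10*, 4074.
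2. Luo, X.; Yang, Z. A new approach for estimation of total heat exchange factor in reheating furnace by solving an inverse heat conduction problem. *Int. J. Heat Mass Transf.* **2017**, *112*, 1062–1071.
3. Alifanov, O.M. *Inverse Heat Transfer Problems*; Springer: Berlin, Germany, 1994.
4. Hào, D.N.; Huong, B.V.; Thanh, P.X.; Lesnic, D. Identification of nonlinear heat transfer laws from boundary observations. *Appl. Anal.* **2015**, *94*, 1784–1799.
5. Hanke, M.; Neubauer, A.; Scherzer, O. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* **1995**, *72*, 21–37.
6. Kindermann, S. Convergence of the gradient method for ill-posed problems. *Inverse Probl. Imaging* **2017**, *11*, 703–720.
7. Kaltenbacher, B. Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance. *arXiv* **2022**, arXiv:2209.12596.
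8. Beilina, L.; Klibanov, M.V. Globally strongly convex cost functional for a coefficient inverse problem. *arXiv* **2013**, arXiv:1312.2886.
9. Harrach, B. A fully globalized solver for discretized inverse elliptic coefficient problems with exact data. *arXiv* **2026**, arXiv:2609.03631.
10. Angenent, S. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **1988**, *390*, 79–96.
11. Gale, D.; Nikaidô, H. The Jacobian matrix and global univalence of mappings. *Math. Ann.* **1965**, *159*, 81–93.
12. Hartman, P. *Ordinary Differential Equations*, 2nd ed.; SIAM: Philadelphia, PA, USA, 2002.
13. Landis, E.M. *Second Order Equations of Elliptic and Parabolic Type*; American Mathematical Society: Providence, RI, USA, 1998.
14. Vessella, S. Quantitative estimates of unique continuation for parabolic equations, determination of unknown time-varying boundaries and optimal stability estimates. *Inverse Probl.* **2008**, *24*, 023001.
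15. Ladyženskaja, O.A.; Solonnikov, V.A.; Ural'ceva, N.N. *Linear and Quasi-Linear Equations of Parabolic Type*; American Mathematical Society: Providence, RI, USA, 1968.
16. Denk, R.; Hieber, M.; Prüss, J. Optimal $L^p$-$L^q$-estimates for parabolic boundary value problems with inhomogeneous data. *Math. Z.* **2007**, *257*, 193–224.
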